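# On the rate of convergence to stationary points of deterministic and randomized feasible descent methods in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the difference of a continuously differentiable function and a convex function over a polyhedron in $\mathbb R^n$. We give two methods, one deterministic and one randomized, all of whose accumulation points have no feasible descent direction. Rates are obtained when $n$ is fixed, the polyhedron is bounded, and the smooth part has a Lipschitz gradient with a known constant. Let $d=n$ if the objective is accessed through function values and $d=n-1$ if it is accessed through exact line searches. For $d\ge4$ the deterministic method finds an $\epsilon$-stationary point with $O(\epsilon^{-2(d-1)/(d+1)})$ oracle calls, and we prove that this order is optimal among deterministic methods on every full-dimensional polytope. We also determine the optimal deterministic exponent for $d=2,3$. The randomized method uses $O(\epsilon^{-2d/(d+4)}\log(1/\epsilon))$ calls in expectation, which for $d\ge3$ is polynomially fewer than any deterministic method needs. For point queries and $n\ge14$, this bound is optimal up to logarithmic factors.

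**Key words.** stationary points, feasible descent directions, randomized methods, oracle complexity

**AMS subject classifications.** 90C26, 90C56, 90C60

## 1. Introduction

### 1.1. Background and problem formulation

The subject of this paper is the problem

$$(P)\qquad \min\{h(x)\equiv f(x)-g(x):\ x\in B\}$$

in the setting of Beck and Hallak [2].

**Assumption 1.**

- $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $g:\mathbb R^n\to\mathbb R$ is convex.
- $B=\{x:Ax\le b\}$ is nonempty, and $h$ is bounded below on $B$.

Our rates require one more assumption.

**Assumption 2.** $B$ is bounded, and $\nabla f$ is $L$-Lipschitz on $B$ in the Euclidean norm, for a known $L>0$.

A point $x\in B$ is *stationary* if $h'(x;y-x)\ge0$ for all $y\in B$. It is *$\epsilon$-stationary* if

$$\chi(x):=\max\{-h'(x;y-x):\ y\in B,\ \|y-x\|_2\le1\}\le\epsilon .$$

We count the calls to one of two oracles. The *value oracle* returns $h(x)$ for $x\in B$, and for it we put $d=n$. The *line-search oracle* returns a minimizer and the minimum of $h$ on a given, possibly degenerate, segment of $B$. For it we assume $n\ge2$ and put $d=n-1$.

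**Example 1.1** (source localization). Minimizing $\sum_i(c_i-\|x-s_i\|_2)^2$, with $c_i\ge0$, over a polygon or a box in $\mathbb R^3$ is an instance of (P) with $g(x)=2\sum_ic_i\|x-s_i\|_2$. The dimension does not grow with the number of sensors.

**Example 1.2** (smooth problems). For $g\equiv0$, stationary points are the KKT points of $f$ over $B$.

The main theorems of [2] concern a greedy and a randomized method that perform exact line searches along positive spanning sets. An accumulation point is shown to be stationary, almost surely in the randomized case, provided a tolerance of the method is less than half of the smallest positive slack at that point. No rate is given. The regularized method of [3] has stationary accumulation points and a sublinear rate. Greenstein and Hallak [8, 9] treat general convex sets, and in [9] they obtain an $O(1/k)$ rate for the decrease available to a regularized line search. Since this decrease scales as the square of a slope, the rate corresponds to order $\epsilon^{-2}$. Methods that use a difference-of-convex decomposition to reach stationary points appear in [12, 14].

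For smooth functions, the order $\epsilon^{-2}$ is optimal when the dimension may grow with $1/\epsilon$ [6], but not on a cube of fixed dimension. There Vavasis [15] obtained $O(\epsilon^{-2n/(n+2)})$, together with a lower bound of order $\epsilon^{-1/2}$ for $n=2$. Hollender and Zampetakis [10] matched that lower bound. The cut-and-flow method of Bubeck and Mikulincer [5] achieves $O(\epsilon^{-2(n-1)/(n+1)})$. For $n\ge3$ we know of no smaller exponent, and of no matching lower bound for either smooth functions or (P).

Under Assumption 1 alone, both of our methods have only stationary accumulation points, on every run and with no condition on the slacks. Under Assumption 2 we prove the following bounds. The lower bounds hold on every $B$ with nonempty interior.

| $d$ | Deterministic, upper | Deterministic, lower | Randomized, upper (expected) |
|---|---|---|---|
| $1$ | $\log^2(1/\epsilon)$ | | |
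| $2$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/2+o(1)}$ | |
| $3$ | $\epsilon^{-1}$ | $\epsilon^{-1+o(1)}$ | $\epsilon^{-6/7}\log(1/\epsilon)$ |
| $\ge4$ | $\epsilon^{-2(d-1)/(d+1)}$ | $\epsilon^{-2(d-1)/(d+1)}$ | $\epsilon^{-2d/(d+4)}\log(1/\epsilon)$ |

For point queries and $n\ge14$, we also show that the exponent in the last column is optimal.

The deterministic method adapts the trapping ideas of [5, 10, 13], and for smooth functions on a cube its exponents with the value oracle are those of [5, 10]. What is new in it is the treatment of a nonsmooth $g$, of general polytopes and of line searches. The main contributions are the two lower bounds and the randomized rate, which improves on [5] even for $g\equiv0$. The randomized method begins with Aldous's random warm start [1]. The deterministic lower bound uses a variant of Conway's angel game [4, 11], played by the method of conditional expectations [7].

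These are fixed-dimension results, and the constants may be exponential in $n$. The lower bounds use a nonsmooth $g$, so they do not settle the smooth case. We also leave open the optimal randomized exponent for $3\le n\le13$ and for line searches.

**Paper layout.** Section 2 introduces two subroutines, and section 3 shows what they certify. Section 4 presents and analyzes the methods. Section 5 proves the lower bounds.

**Notation.** The norm $\|\cdot\|$, distances and diameters refer to the maximum norm. The map $\pi$ keeps the first $d$ coordinates. We put $M=nL$ and

$$\alpha_d=\min\Big\{\frac{d-1}2,\ \frac{2(d-1)}{d+1}\Big\}.$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $A$, $b$ and $L$.

## 2. Inspection and polling

### 2.1. Inspecting a column

**Lemma 2.1.** *Under Assumptions 1 and 2, every polytope $P\subseteq B$ of diameter at most $\sigma$ has a vertex $u$ with $h(u)\le\min_Ph+\frac M2\sigma^2$.*

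*Proof.* Write $y\in P$ as a convex combination $\sum\lambda_iu_i$ of vertices. The descent lemma at $y$ gives $\sum\lambda_if(u_i)\le f(y)+\frac M2\sigma^2$. Convexity gives $\sum\lambda_ig(u_i)\ge g(y)$. Subtracting proves the claim. ∎

Suppose that $B$ is bounded. The *column* over a box $C\subset\mathbb R^d$ is $B_C=\{x\in B:\pi x\in C\}$. To *inspect* $C$ is to compute a best point $z_C$ among the vertices of $B_C$ if $d=n$, or on its vertices and edges if $d=n-1$. This takes $O(1)$ oracle calls. Empty columns are skipped.

**Lemma 2.2.** *Under Assumptions 1 and 2, if the sides of $C$ are at most $\sigma$, then $h(z_C)\le\min_{B_C}h+\frac M2\sigma^2$.*

*Proof.* For $d=n$ this is Lemma 2.1. For $d=n-1$, let $y$ minimize $h$ over $B_C$. The slice $\{x\in B_C:x_n=y_n\}$ has diameter at most $\sigma$, and its vertices lie on faces of $B_C$ of dimension at most one. Apply Lemma 2.1 to the slice. ∎

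### 2.2. Polling

A *poll of radius $\sigma$* at $x\in B$ evaluates $h$ at the $O(1)$ vertices of $P_\sigma(x)=\{y\in B:\|y-x\|\le\sigma\}$. The directions from $x$ to these vertices positively span the cone of feasible directions at $x$. The poll *succeeds* if the best vertex $y$ satisfies

$$h(y)<h(x)-2M\sigma^2 .$$

For $\delta=2^{-k}$, we call $x$ *$\delta$-certified* if the polls of radii $\delta,2\delta,\dots,1$ all fail.

**Procedure Descend$(x,\Delta)$.**

**Step 1.** Poll at the radii $\delta,2\delta,\dots,1$, in this order. If all polls fail, stop.

**Step 2.** At the first success, move $x$ to the best vertex. Stop if $h$ has dropped by more than $\Delta$ since the call. Otherwise return to Step 1.

**Lemma 2.3.** *Under Assumption 1, Descend terminates. If $h$ drops by at most $\Delta'$ before its last round, it makes at most $\Delta'/(2M\delta^2)+k+1$ polls.*

*Proof.* A round that succeeds at radius $2^i\delta$ uses $i+1\le4^i$ polls and gains more than $2M4^i\delta^2$. The last round uses at most $k+1$ polls. Termination follows because $h$ is bounded below. ∎

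## 3. Optimality conditions

**Lemma 3.1.** *Under Assumptions 1 and 2, a $\delta$-certified point $x$ satisfies $h'(x;y-x)\ge-5M\delta^2$ for all $y\in B$ with $\|y-x\|_2\le\delta$. In particular, $\chi(x)\le5M\delta$.*

*Proof.* The failed poll and Lemma 2.1 give $h(y)\ge h(x)-4M\delta^2$. The descent lemma and the convexity of $g$ give $h(y)\le h(x)+h'(x;y-x)+\frac L2\delta^2$. This proves the first claim. The second follows from the positive homogeneity of $h'(x;\cdot)$. ∎

*Remark 3.1.* Let $g\equiv0$, and let $x^+$ be the projection of $x-\nabla f(x)/L$ onto $B$. Applying the lemma on the segment $[x,x^+]$ gives $\|x^+-x\|_2\le5n\delta$. Hence $x^+$ has KKT residual at most $10M\delta$, and our upper bounds also hold for that customary measure.

**Theorem 3.1** (limits of certified points). *Let Assumption 1 hold and let $M>0$ be arbitrary. If $x^k$ is $2^{-k}$-certified for every $k\ge1$, then every accumulation point $x^*$ of $\{x^k\}$ is stationary.*

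*Proof.* Let $e$ be a feasible direction at $x^*$ with $\|e\|=1$. Fix $\sigma=2^{-i}$ so small that $y=x^*+\sigma e/2\in B$. Along a subsequence converging to $x^*$, eventually $k\ge i$ and $y\in P_\sigma(x^k)$.

Write $y=\sum\lambda_ju_j$ with vertices $u_j$ of $P_\sigma(x^k)$. They lie within $3\sigma$ of $x^*$, so the continuity of $\nabla f$ gives $\sum\lambda_jf(u_j)\le f(y)+o(\sigma)$, uniformly in $k$. The convexity of $g$ and the failed poll then yield

$$h(y)\ge h(x^k)-2M\sigma^2-o(\sigma).$$

Let $k\to\infty$, divide by $\sigma$, and let $\sigma\to0$. We obtain $h'(x^*;e)\ge0$. ∎

## 4. Feasible descent methods

Three conventions apply to both methods:

- Iteration $k$ uses $\delta=2^{-k}$ and starts from $x=x^{k-1}$.
- It ends as soon as Descend finds a certified point, which becomes $x^k$.
- If $B$ is unbounded, only the final call to Descend is made.

### 4.1. The cutting method

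The first method confines the descent to a shrinking column. Polls can jump over a ridge of $h$, so it does not suffice to inspect a separating wall. The entire current column is inspected, with a mesh that coarsens away from the wall.

**Algorithm 1: Cutting Feasible Descent (CFD) Method.**

**Input.** $x^0\in B$ and $L>0$.

**General step.** Let $Q$ be a smallest cube containing $\pi(B)$, and let $\ell_0$ be its side. Put $p\equiv0$ and write $H=h+p\circ\pi$. Repeat Steps 1–4 while the longest side $\ell$ of $Q$ exceeds $\delta$.

**Step 1.** Let $W$ be the union of the two hyperplanes that cut a longest side into thirds. Put

$$s=\begin{cases}\delta,&d=1,\\ \max\{\delta,\ \tfrac1{12}(\delta^2\ell^3/\ell_0)^{1/4}\},&d=2,\\ \delta(\ell/\delta)^{(d-1)/(d+1)},&d\ge3,\end{cases}\qquad \Delta=M(s^2-\delta^2).$$

**Step 2.** Cover $Q$ by a least number of boxes $C\subseteq Q$ with sides at most $\max\{s,\operatorname{dist}(C,W)\}$, and inspect them. Replace $x$ by the best point for $H$ among $x$ and the points $z_C$.

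**Step 3.** If $d\ge3$, run Descend$(x,\Delta)$.

**Step 4.** Let $t(u)$ be the signed distance from the hyperplane midway between the two walls, oriented so that $t(\pi x)\le0$. Replace $Q$ by $\{u\in Q:t(u)\le\ell/6\}$. If $d\le2$, add $6\Delta\max\{t,0\}/\ell$ to $p$.

**Final step.** Inspect $Q$, keep the better of $x$ and $z_Q$ for $H$, and run Descend$(x,\infty)$.

**Lemma 4.1.** *Under Assumptions 1 and 2, throughout an iteration we have $\pi x\in Q$ and*

$$H(y)\ge H(x)-M\max\{\delta,\operatorname{dist}(\pi y,Q)\}^2\qquad\text{for all }y\in B\setminus B_Q.\tag{4.1}$$

*Proof.* The penalty $p$ is nonzero only if $d=2$. A cut then adds a slope of at most $\frac1{24}M\delta\sqrt{\ell/\ell_0}$. Each value $\ell=\ell_0(2/3)^j$ occurs at most twice, so the square roots sum to less than $11$. Thus $p$ is always $(M\delta/2)$-Lipschitz. For $\sigma\ge\delta$ this has two consequences:

(i) If $C$ has sides at most $\sigma$, then $H(z_C)\le\min_{B_C}H+M\sigma^2$.

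(ii) A successful poll of radius $\sigma$ lowers $H$ by more than $M\sigma^2$.

Initially (4.1) is vacuous. Lowering $H(x)$ within $B_Q$ preserves it. By (ii) and (4.1), no successful poll leaves $B_Q$. By (i), after Step 2 every $y\in B_Q$ satisfies

$$H(y)\ge H(x)-M\max\{s,\operatorname{dist}(\pi y,W)\}^2\ge H(x)-\Delta-M\max\{\delta,\operatorname{dist}(\pi y,W)\}^2 .$$

If $d\ge3$, Step 3 either ends the iteration or lowers $H(x)$ by more than $\Delta$. If $d\le2$, Step 4 raises $H$ by at least $\Delta$ on the discarded third, lowers it nowhere, and leaves $H(x)$ unchanged. On the discarded third, the distance to $W$ equals the distance to the new $Q$, so (4.1) holds there. It persists outside the old column, because shrinking $Q$ only increases distances. ∎

**Theorem 4.1** (convergence of the CFD method).

(a) *Under Assumption 1, $\{h(x^k)\}$ is nonincreasing and every accumulation point of $\{x^k\}$ is stationary.*

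(b) *If Assumption 2 also holds, then $\chi(x^k)\le5nL2^{-k}$. From any starting point, iteration $k$ uses $O(2^{\alpha_dk})$ oracle calls if $d\ge2$, and $O(k^2)$ calls if $d=1$.*

*Proof.* (a) Each iteration is finite and ends at a certified point, so Theorem 3.1 applies. Before the final descent, $H(x)$ never increases and $h\le H$. This gives monotonicity.

(b) The bound on $\chi$ is Lemma 3.1. To count the boxes in Step 2, split $Q$ into slabs whose distances from $W$ lie in $[0,s]$ or in $[2^js,2^{j+1}s]$. Summing over the slabs gives $O((\ell/s)^{d-1})$ boxes if $d\ge2$, and $O(k)$ boxes if $d=1$.

For $d\ge3$ we have $(\ell/s)^{d-1}=(s/\delta)^2=(\ell/\delta)^{\alpha_d}$. By Lemma 2.3, one cut therefore costs $O((\ell/\delta)^{\alpha_d}+k)$ calls. For $d=2$, one cut costs $O((\ell\ell_0)^{1/4}\delta^{-1/2})$ calls. There are $O(k)$ cuts, and $\ell$ is multiplied by $2/3$ after every $d$ of them. Summation gives the stated bounds.

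In the final step, (i) gives $H\ge H(x)-M\delta^2$ on $B_Q$. By (ii) and Lemma 4.1, every poll then fails. ∎

### 4.2. The flooding method

The second method samples to make a sublevel set small, and then explores on a coarse grid the part of that set which the descent could reach. A *grid cube of side $\sigma$* is a set $\sigma(z+[0,1]^d)$ with $z\in\mathbb Z^d$.

**Algorithm 2: Flooding Feasible Descent (FFD) Method.**

**Input.** $x^0\in B$ and $L>0$.

**General step.** Put $s=2^{-\lfloor4k/(d+4)\rfloor}$. The *cells* are the grid cubes of side $s$ with nonempty columns; let $N$ be their number. After every inspection, replace $x$ by $z_C$ if $h(z_C)<h(x)$.

**Step 1.** Inspect $\lceil\sqrt N\rceil$ independent, uniformly chosen cells. Let $\theta$ be the least value $h(z_C)$ obtained, and call a cell $C$ *low* if $h(z_C)<\theta$.

**Step 2.** Run Descend$(x,Ms^2)$ and mark a cell containing $\pi x$.

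**Step 3.** Process each marked cell $C$ once, until none is left unprocessed. To process $C$, inspect for each $\sigma=s,2s,\dots,1$ the grid cubes of side $\sigma$ within distance $\sigma$ of $C$. Then mark the low cells among them, and a cell containing the current $\pi x$.

**Final step.** Run Descend$(x,\infty)$.

**Theorem 4.2** (convergence of the FFD method).

(a) *Under Assumption 1, on every run $\{h(x^k)\}$ is nonincreasing and every accumulation point of $\{x^k\}$ is stationary.*

(b) *If Assumption 2 also holds, then $\chi(x^k)\le5nL2^{-k}$ on every run, and iteration $k$ uses $O(k\,2^{2dk/(d+4)})$ oracle calls in expectation.*

*Proof.* No step increases $h$, and each iteration is finite. Part (a) and the bound on $\chi$ thus follow from Theorem 3.1 and Lemma 3.1.

Both $\sqrt N$ and $(s/\delta)^2$ are $O(2^{2dk/(d+4)})$, so Steps 1 and 2 are within the stated cost. Order the cells by $h(z_C)$. The $j$th cell is low only if the sample misses the first $j$ cells. The expected number of low cells is therefore at most

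$$\sum_{j=1}^N(1-j/N)^{\lceil\sqrt N\rceil}\le\sqrt N .$$

If Step 2 does not end the iteration, then $h(x)<\theta-Ms^2$ from then on. By Lemma 2.2, a cell whose column contains such a point is low. Hence all marked cells are low. Processing a cell costs $O(k)$ calls, so Step 3 is also within the stated cost.

Let $z$ be the point at which the final descent starts. We claim that the descent stays over marked cells and never goes below $h(z)-Ms^2/2$. Suppose that $x$ lies over a marked cell, $h(x)\le h(z)$, and a poll of radius $\sigma$ moves $x$ to $y$. Then $\pi y$ lies in an inspected grid cube of side $\max\{\sigma,s\}$, so

$$h(y)\ge h(z)-\tfrac M2\max\{\sigma,s\}^2 .$$

For $\sigma\ge s$ this contradicts the success of the poll. Hence $\sigma<s$, and that cube is a cell. It is low because $h(y)<\theta-Ms^2$, so it was marked. This proves the claim, and Lemma 2.3 bounds the final descent by $O((s/\delta)^2+k)$ calls. ∎

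Taking the least $k\ge1$ with $5nL2^{-k}\le\epsilon$ gives the upper bounds in the table. For $d=1$, only that iteration is run.

## 5. Lower bounds

In this section $B$ is a polytope with nonempty interior, $f(x)=\frac L2\|x\|_2^2$ is known to the method, and $g$ is a maximum of finitely many affine functions.

We allow a stronger oracle. A query is an affine subspace $F$ of dimension $n-d$, that is, a point or a line. The answer lists all affine pieces that attain the maximum somewhere on $F$. This determines $g$ near $F$, and hence values, subgradients, and exact or regularized line searches on $F$.

### 5.1. Draining sets

A *pair* $(v,l)\in\mathbb Z^n\times\mathbb Z$ consists of a *site* $v$ and a *height* $l$. A pair $(u,l')$ is a *successor* of $(v,l)$ if $\|u-v\|_1\le1$ and $l'\le l-1$. A finite set $S$ of pairs *drains* if each of its pairs except one, the *sink*, has a successor in $S$. Put

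$$\phi_S(q)=\min_{(v,l)\in S}\ \big\{l+\tfrac12\|q-v\|_2^2\big\},$$

and call the minimizing pairs *active* at $q$.

**Lemma 5.1.** *There is $c_0>0$ with the following property. For every $R\ge1$ there is a change of variable $q=(x-\bar x)/\eta$ such that, for every draining set $S$ with sites in $[-R,R]^n$, the function $h(x)=L\eta^2\phi_S(q)$ is an instance of the above form. It satisfies $\chi(x)\ge c_0/R$ whenever $x\in B$ and $q$ is at Euclidean distance more than $1/4$ from the site of the sink.*

*Proof.* Let $B$ contain the Euclidean ball of radius $2\varrho\le2$ about $\bar x$, and put $\eta=\varrho/(\sqrt nR)$. The function $f-h$ is a maximum of affine functions, one for each pair.

Let $(v,l)$ be active at $q$. If it had a successor and $\|q-v\|_2\le1/4$, that successor would give a value at most $l-1+\frac12(5/4)^2<l$. Hence $\|q-v\|_2>1/4$, whether or not $(v,l)$ is the sink.

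Let $e$ be the Euclidean unit vector in the direction $v-q$. The point $x+\varrho e$ lies between $x$ and $\bar x+\eta v+\varrho e\in B$, so it is feasible. Finally, $h'(x;\varrho e)\le-L\eta\varrho/4$. ∎

From now on we work in the variable $q$, and an answer is a list of active pairs.

**Lemma 5.2** (screening). *Let $(v,l)$ be a pair and $r$ a positive integer with $r^2>2G$. Suppose that at every site within distance $r$ of $v$, the set $S$ has a pair of height at most $l+G$. Then $l+\frac12\|q-v\|_2^2>\phi_S(q)$ whenever $\|q-v\|\ge r$.*

*Proof.* Move $v$ by $r$ toward $q$ in a coordinate where they differ by at least $r$. This lowers $\frac12\|q-v\|_2^2$ by at least $r^2/2>G$. ∎

### 5.2. Deterministic methods

We let the sink move while the method runs. Each query becomes an obstacle whose radius grows as the square root of its age, and the next lemma shows how to avoid these obstacles.

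**Lemma 5.3** (evasion). *Let $d\ge2$ and let $R$ be a large power of two. There are integers $V\ge100n^2$ and $K$, with $T=KV\le R^2$ and*

$$K=\Omega(R^{\alpha_d})\ \text{ if }d\ge4,\qquad K\ge R^{\alpha_d}2^{-O(\sqrt{\log R})}\ \text{ if }d=2,3,$$

*for which the following holds. Suppose that subspaces $F_1,\dots,F_K$ of dimension $n-d$ are announced adaptively, $F_j$ at time $(j-1)V$. One can construct lattice points $z_0,\dots,z_T\in[0,R]^n$ with $\|z_{t+1}-z_t\|_1\le1$, fixing $z_0,\dots,z_{jV}$ before $F_{j+1}$ is announced, so that*

$$\operatorname{dist}(z_t,F_j)\ge10\sqrt{t-(j-1)V}\qquad\text{for }jV\le t\le T.\tag{5.1}$$

*Proof.* We use powers of two $\tau_0<\dots<\tau_I=R$, the number $\tau_{I+1}=R^{\max\{1,\alpha_d\}}$, speeds $\nu_0,\dots,\nu_I>0$, and an integer $D\ge1$. Put $\rho_i=\sqrt{\tau_{i+1}}$. These parameters are chosen at the end so that

$$\sum_i\nu_i\le\frac1n,\qquad\rho_i\le\tau_i,\qquad\tau_{i-D}\le\rho_i\ \ (i\ge D),\qquad V\ge3\tau_0 .\tag{5.2}$$

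We take $K=\lfloor\tau_{I+1}/V\rfloor$.

*The path.* Let $\gamma=\sum_{i=0}^I\gamma_i$, where the *layer* $\gamma_i$ interpolates linearly between *nodes* $\xi_{i,m}\in[0,\nu_i\tau_i]^n$ placed at the times $m\tau_i$, $m\ge0$. Then $\gamma$ stays in $[0,R]^n$ and has speed at most $1/n$. Start from $z_0=\lfloor\gamma(0)\rfloor$. At each integer time, reset one coordinate, in cyclic order, to the integer part of that coordinate of $\gamma$. This gives a lattice path with $\|z_t-\gamma(t)\|\le2$.

The node $\xi_{i,m}$ is chosen at time $(m-2)\tau_i$, which may be negative. Ties are handled in order of decreasing $i$. Thus $\gamma(t)$ is fixed before time $t$. Put $J_{i,m}=[m\tau_i,(m+1)\tau_i)$. Since $\tau_{i-1}\le\tau_i/2$, both end nodes of $J_{i,m}$ are chosen before any end node of a lower-layer interval contained in it.

*Threats.* For each $i$ with $V<3\tau_{i+1}$, a *threat of layer $i$* in $J_{i,m}$ consists of a time $t'\in J_{i,m}\cap(m\tau_i+\rho_i\mathbb Z)$ and an index $j\in\{1,\dots,K\}$ with

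$$m\tau_i-3\tau_{i+1}<(j-1)V<(m-2)\tau_i .$$

There are at most $(6\tau_{i+1}/V)(2\tau_i/\rho_i)$ such threats, and all their subspaces are known when $\xi_{i,m}$ is chosen. The threat is *realized* if

$$\operatorname{dist}\Big(\sum_{i'>i-D}\gamma_{i'}(t'),\,F_j\Big)\le25\rho_i .$$

If no threat is realized, then (5.1) holds. Indeed, given $j$ and $t$, let $\tau=t-(j-1)V\ge V$. Take the largest $i\le I$ with $3\tau_i\le\tau$, so that $\tau<3\tau_{i+1}$. Rounding $t$ down gives a threat of layer $i$ with $0\le t-t'<\rho_i$. The omitted layers contribute at most $\rho_i$, by (5.2). Hence

$$\operatorname{dist}(z_t,F_j)\ge25\rho_i-2\rho_i-2\ge10\sqrt3\,\rho_i\ge10\sqrt\tau .$$

*The strategy.* A threat of layer $i$ depends on the two nodes surrounding $t'$ in each layer above $i-D$. Suppose that $u$ of these are still unchosen. Its *weight* is $2^u$ times the probability that it is realized when the unchosen nodes are drawn independently and uniformly.

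Just before $\xi_{i,m}$ is chosen, a threat of layer $i$ in $J_{i,m}$ has $u\le2D$. One of its two layer-$i$ nodes enters with coefficient at least $1/2$. As $F_j$ has codimension $d$, the probability is $O((\rho_i/(\nu_i\tau_i))^d)$. The total weight of these threats is therefore at most

$$\omega_i=O(1)\,\frac{4^D\,\tau_{i+1}^{(d+1)/2}}{V\,\nu_i^d\,\tau_i^{d-1}} .$$

The *load* of $J_{i,m}$ is the total weight of the threats of layers at least $i$ whose times lie in it. We choose $\xi_{i,m}$ so that the loads of $J_{i,m-1}$ and $J_{i,m}$ do not increase.

This is possible for the following reason. Under a uniform choice, the part of either load that depends on $\xi_{i,m}$ has expectation half its present value. The two ratios of new to present value thus have a sum with expectation at most one, and some choice makes both ratios at most one. A part that is zero stays zero almost surely.

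By the order of the choices and downward induction on $i$, the load of $J_{i,m}$ is at most $\sum_{i'\ge i}\omega_{i'}$ once both its end nodes are chosen. For $i=0$, every weight is then zero or one. So no threat is realized if $\sum_i\omega_i<1$.

*Parameters for $d\ge4$.* Write $\tau_i=2^{e_i}$. Starting from $\log_2R$, put $e_{i-1}=\lceil0.9e_i\rceil$ until $e_0=9$ is reached. Then $e_{i-1}\le0.95e_i$, so $D=14$ satisfies (5.2). Take $\nu_I=c$ and $\nu_i=c\tau_i^{-1/100}$ for $i<I$, with a small constant $c$.

We have $\omega_I=O(1/V)$. For $i<I$, the bound $\tau_{i+1}\le\tau_i^{10/9}$ gives

$$\omega_i=O\big(\tau_i^{(14-4d)/9+d/100}/V\big),$$

and the exponent is negative. A large constant $V$ therefore suffices.

*Parameters for $d=2,3$.* Let $e=\log_2R$ and $I=\lceil\sqrt e\rceil$. Put $e_i=\lceil e(i+1)/(I+1)\rceil$, $D=I+1$ and $\nu_i=1/(n(I+1))$. Then $\tau_{i+1}\le2^{\sqrt e+1}\tau_i$, so $\sum_i\omega_i\le R^{(3-d)/2}2^{O(\sqrt e)}/V$. A value $V=R^{(3-d)/2}2^{O(\sqrt e)}$ makes this sum less than one and satisfies (5.2). ∎

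**Theorem 5.1** (deterministic lower bound). *Let $B$ be a polytope with nonempty interior. Consider a deterministic method that returns an $\epsilon$-stationary point for $f=\frac L2\|\cdot\|_2^2$ and every convex piecewise linear $g$. As $\epsilon\to0$, its worst-case number of queries is $\Omega(\epsilon^{-\alpha_d})$ if $d\ge4$, and at least $\epsilon^{-\alpha_d}2^{-O(\sqrt{\log(1/\epsilon)})}$ if $d=2,3$.*

*Proof.* Let $R$ be the largest power of two with $c_0/(11R)>\epsilon$. Suppose that the method makes fewer than the $K$ queries of Lemma 5.3. Add queries through its output until there are $K$, and construct the path $z_t$ against them.

We use only pairs with sites in $[-11R,11R]^n$ and heights in $[-T,9T]$. Query $i$ will be answered from a set $S_i$. Call $(v,l)$ *harmless for $i$* if

$$l+\tfrac12\|q-v\|_2^2>\phi_{S_i}(q)\qquad\text{for all }q\in F_i .$$

Put $S_0=\{(z_0,0)\}$. To form $S_j$, first add to $S_{j-1}$ the pairs $(z_t,-t)$ with $t\le jV$. Then, as long as possible, add a pair that is harmless for $1,\dots,j-1$ and has a successor already present. The set $S_j$ drains to $(z_{jV},-jV)$.

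*Claim.* Let $iV\le t\le T$ and $\tau=t-(i-1)V$. Every pair $(v,l)$ with $l\ge-t$ and $\|v-z_t\|\le5\sqrt\tau$ is harmless for $i$.

We use induction on $i$. Let $j\le i$ be the least positive index with $t-(j-1)V\le4\tau$. The induction hypothesis shows that two kinds of pairs are harmless for every $i'<j$:

- pairs of height at least $-t$ whose sites are within $10\sqrt\tau$ of $z_t$, because $t-(i'-1)V>4\tau$;
- pairs of height at least $-u$ at the site $z_u$, for $jV\le u\le t$.

From any site within $10\sqrt\tau$ of $z_t$, follow a shortest lattice path to $z_t$ and then go back along $z_t,z_{t-1},\dots,z_{jV}$. Assign heights that fall by one at each step and end at $-jV$. All pairs of this chain are of the two kinds above, so they belong to $S_j\subseteq S_i$. Since $\sqrt\tau\ge10n$, the first height is at most

$$-jV+(t-jV)+10n\sqrt\tau\le-t+9\tau .$$

Apply Lemma 5.2 with $G=9\tau$ and $r=\lfloor5\sqrt\tau\rfloor$. By (5.1), every point of $F_i$ is at distance at least $5\sqrt\tau$ from $v$. This proves the claim.

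Every pair of $S_K\setminus S_i$ is now harmless for $i$: path pairs by the claim, and the other pairs by construction. Hence all answers agree with the single instance defined by $S_K$. By (5.1), the output is at distance at least $10\sqrt V$ from $z_T$. Lemma 5.1 shows that it is not $\epsilon$-stationary. ∎

Since $2d/(d+4)<\alpha_d$ for $d\ge3$, Theorems 4.2 and 5.1 separate randomized from deterministic methods by a power of $1/\epsilon$, for both oracles.

### 5.3. Randomized methods

Now let the queries be points, and let $n\ge14$. Put

$$w=\lfloor n/4\rfloor+2,\qquad\vartheta=\frac{2w}n,\qquad\beta=\frac12+\frac2n .$$

A direct check gives $\beta<\vartheta$, $\ \vartheta\beta<1/2$ and $2^{n-w}\ge8(n+1)$. For a vector $v$, let $v'$ denote its first $w$ coordinates and $v''$ the others. For a power of four $E$, define

$$r=3\sqrt E,\qquad N=\lceil2E^{2/n}\rceil,\qquad a=9rN ,$$

so that $a$ has order $E^\beta$.

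An *$(E,K)$-maze* is a random draining set with two properties:

- It contains $(0,0)$, its sites lie in $[-3a,3a]^n$, its heights are at least $-E$, and its sink is $(z,-E)$ with $z\in[0,a]^n$.
- For every deterministic method, with probability at least $3/4$, none of the first $K$ queries satisfies $\|q''-z''\|\le r$.

**Lemma 5.4.** *For every large power of four $E$ there is an $(E,K)$-maze with $E/(\log E)^{O(1)}\le K\le E$.*

*Proof.* If $na<E$, there is an $(E,1)$-maze. Take $z$ uniform in $\{1,\dots,a\}^n$, a shortest lattice path from $0$ to $z$ with heights $0,-1,-2,\dots$, and the sink $(z,-E)$.

For larger $E$, let $\bar E$ be the power of four in $(E^\vartheta/4,E^\vartheta]$, with parameters $\bar r$ and $\bar a$. Suppose that an $(\bar E,\bar K)$-maze with $\bar K\le\bar E$ exists, and put $J=E/(2\bar E)$. Once $E$ exceeds a constant, the inequalities on $\vartheta$, $\beta$ and $w$ give

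$$J\ge32,\quad\bar a\le r,\quad3na<\bar E,\quad4\bar K\le N^w,\quad8(n+1)J^2\bar K\le N^{n-w}.\tag{5.3}$$

We construct an $(E,J\bar K/4)$-maze. This proves the lemma, because the ratio $K/E$ loses a factor of $8$ at each of $O(\log\log E)$ recursive steps.

*Construction.* Let $\xi_1=0$, and let $\xi_2,\dots,\xi_{J+1}$ be independent and uniform in $\{1,\dots,a\}^n$. Put $l_m=-2(m-1)\bar E$. The maze consists of a *basin* $\{(v,\|v\|_1):\|v\|\le3a\}$, the sink $(\xi_{J+1},-E)$, and $J$ stages. Stage $m$ has three parts:

- The *room* consists of the pairs $(v,l_m+\|v-\xi_m\|_1)$ with $v'\in[-3\bar a,a+3\bar a]^w$ and $\|v''-\xi_m''\|\le3\bar a$.
- The *inner maze* is an independent $(\bar E,\bar K)$-maze translated by $(\xi_m,l_m)$. Its sink is $(\xi_m+\bar z_m,l_m-\bar E)$.
- The *corridor* is a lattice path from that sink to the site $\xi_{m+1}$, with heights falling by one at each step. It has $n$ straight legs, which correct the coordinates $1,\dots,n$ in order.

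A corridor has fewer than $\bar E$ steps, so its last pair has the successor $(\xi_{m+1},l_{m+1})$. The whole set therefore drains and has the first property of a maze.

*Visibility.* Apply Lemma 5.2 to the basin with $G=2E$. A pair outside the basin can be active at $q$ only if its site is within $r$ of $q$. Apply the lemma also to room $m$, with $G=3\bar E$ and radius $\bar r$, for the first $w$ legs of corridor $m$. On the remaining legs, $v'=\xi_{m+1}'$. Hence a pair of corridor $m$ can be active at $q$ only if

$$\|q''-\xi_m''-\bar z_m''\|\le\bar r\qquad\text{or}\qquad\|q'-\xi_{m+1}'\|\le r.\tag{5.4}$$

For $2\le m\le J+1$, say that $q$ is *near $m$* in either of two cases:

- $\|q''-\xi_m''\|\le4r$;
- $m\le J$ and, for some $j>w$, the point $q$ is within $4r$ of $\xi_{m+1}$ in the coordinates before $j$, and within $4r$ of $\xi_m$ in the coordinates after $j$.

If a pair of stage $m$ is active at $q$, then $q$ is near $m$. If the sink is active, then $q$ is near $J+1$. Each coordinate coincidence has probability at most $1/N$, so a fixed $q$ is near $m$ with probability at most $(n+1)N^{-(n-w)}$.

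*Simulation.* We run the method in rounds $m=1,\dots,J$. In round $m$, continue the run for $\bar K$ *trial queries*. Answer them from the basin, the earlier stages, and the room and inner maze of stage $m$. These queries are independent of $\xi_{m+1},\xi_{m+2},\dots$.

If adding corridor $m$ would make one of its pairs active at a trial query, take the first such query, answer it with the corridor added, and discard the later trial queries. Otherwise keep all $\bar K$ queries and call the round *long*.

Condition on $\xi_m$ and the earlier stages. The trial queries are then those of a deterministic method applied to the inner maze, since all other pairs used in the answers are known. By (5.4) and (5.3), the round is long with conditional probability at least $3/4-\bar KN^{-w}\ge1/2$. The number of long rounds thus stochastically dominates a binomial variable with parameters $J$ and $1/2$. By Hoeffding's inequality, it is below $J/4$ with probability at most $e^{-J/8}<1/8$.

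By (5.3), the probability that a trial query of some round $m$ is near some $m'>m$ is at most

$$J^2\bar K(n+1)N^{-(n-w)}\le1/8 .$$

Outside these two events, the simulated run agrees with the true run and contains at least $J\bar K/4$ queries. None of them is near $J+1$. This is the second property of a maze. ∎

**Theorem 5.2** (randomized lower bound). *Let $n\ge14$ and let $B$ be a polytope with nonempty interior. Consider a randomized method with point queries that, for $f=\frac L2\|\cdot\|_2^2$ and every convex piecewise linear $g$, returns an $\epsilon$-stationary point with probability at least $1/2$. As $\epsilon\to0$, its worst-case number of queries is at least*

$$\epsilon^{-2n/(n+4)}\big/(\log(1/\epsilon))^{O(1)} .$$

*Proof.* Let $E$ be the largest power of four with $c_0/(3a)>\epsilon$. Then $E$ has order $\epsilon^{-1/\beta}=\epsilon^{-2n/(n+4)}$. Draw the instance from the $(E,K)$-maze of Lemma 5.4, and suppose that the method makes fewer than $K$ queries.

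Fix its random bits and regard its output as a further query. With probability at least $3/4$, the output is farther than $r$ from the site of the sink, and by Lemma 5.1 it is not $\epsilon$-stationary. Averaging over the random bits gives an instance on which the method succeeds with probability at most $1/4$, a contradiction. ∎

By Markov's inequality, the same bound applies to the expected cost of a method that is always correct. For $n\ge14$ and point queries, the FFD method is therefore optimal up to logarithmic factors.
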